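# Climbing from the Optimum: An Exponential Lower Bound for the Grothendieck Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Grothendieck gradient method (GGM) of Ahmed et al. trains a binary layer by evaluating $N$ random signs in the forward pass and differentiating their expectation in the backward pass. Its gradient proxy is unbiased, and a smoothed version becomes nearly stationary with $N$ linear in the input dimension $p$. We show that, for the unsmoothed method, no polynomial $N$ guarantees a near-optimal limit, even from an optimal start. For large $p$ and every $N$ between a fixed power of $p$ and $2^p$, we construct $O(p^5)$ examples with bounded labels for a layer with two outputs. For 99% of Gaussian embeddings, every limit point of full-batch GGM has squared loss at least $p^{-O(1)}$ above the optimum. This holds for every initialization and all bounded, non-summable stepsizes. The threshold is nearly sharp: on polynomially many examples, $N=p^{O(p)}$ and small steps keep an optimal start near-optimal. The obstruction disappears when one zero coordinate is appended to the inputs. On any data with labels in $[-1+\varepsilon,1-\varepsilon]$, GGM started on that coordinate visits an $\varepsilon$-optimal code within $O(\varepsilon^{-2})$ steps, with high probability, using $O(p/\varepsilon^2)$ projections.

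## 1 Introduction

Binary networks are cheap to evaluate but hard to train, because their loss is piecewise constant. Training follows a surrogate for the gradient, and the basic theoretical question is what this does to the loss. Building on random binary networks [2], Ahmed et al. [1] proposed a surrogate with unusually good properties. For unit vectors $w,x$ and a Gaussian matrix $\mathcal G\in\mathbb R^{N\times p}$, Grothendieck's identity says that

$$\widehat{\mathcal K}(w,x)=\tfrac1N\,\mathtt{sign}(\mathcal Gw)^\top\mathtt{sign}(\mathcal Gx)\quad\text{has mean}\quad \phi(w^\top x),\qquad \phi(t)=\tfrac2\pi\arcsin t. \tag{1}$$

Their angular layer computes with $\widehat{\mathcal K}$ and backpropagates through $\phi$. The resulting *G-gradient* is an unbiased estimate of the gradient of a continuous loss. For a fixed smoothing parameter, they prove that a smoothed GGM on $n$ examples reaches a G-gradient of norm $\varepsilon$ when $N$ is of order $(p+\log n)/\varepsilon^2$. In a planted model, they also show that a sufficiently small G-gradient certifies recovery.

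For general data, these results leave the loss uncontrolled. One would expect at least that a run started at the optimum stays nearly optimal. After all, the binary and continuous losses are uniformly $O(\sqrt{p/N})$-close, and so are the G-gradient and the true gradient.

We show that this expectation fails until $N$ is exponential in $p$. The sampling error in the G-gradient is tiny, but it is not a gradient field, so it can do net work around a closed loop. A data set of polynomial size can accumulate this work over exponentially many loops. We also show that one extra coordinate removes the problem and gives a global guarantee with $N$ linear in $p$. Appendix A reviews related work.

**Notations.** Norms are Euclidean unless marked, $\hat w=w/\|w\|$, and $\operatorname{sign}(0)=1$. We write $\nabla$ for gradients along a sphere and $\partial$ for Euclidean derivatives. We identify $\mathbb C$ with $\mathbb R^2$, so $\xi^\top z$ is always a real inner product.

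## 2 Core Idea and Theory

**Linear Model Formulation.** Let $x_1,\dots,x_n\in\mathbb S^{p-1}$ and $y_i\in[-1,1]$. For a unit vector $w$, the binary loss, the continuous loss and the G-gradient of [1] are

$$\mathcal L_b(w)=\frac1n\sum_i\big(\widehat{\mathcal K}(w,x_i)-y_i\big)^2,\qquad \mathcal L(w)=\frac1n\sum_i\big(\phi(w^\top x_i)-y_i\big)^2,$$

$$\Gamma(w)=\frac2n\sum_i\big(\widehat{\mathcal K}(w,x_i)-y_i\big)\,\phi'(w^\top x_i)\,\big(x_i-(w^\top x_i)w\big).$$

A term of $\Gamma$ with $x_i=\pm w$ is set to zero. Both losses depend only on the direction of $w$, and minima are taken over all directions. With $\mathcal G$ held fixed, GGM is

$$w_{k+1}=w_k-\frac{\eta_k}{\|w_k\|}\Gamma(\hat w_k)=\|w_k\|\big(\hat w_k-h_k\Gamma(\hat w_k)\big),\qquad h_k=\frac{\eta_k}{\|w_k\|^2}. \tag{2}$$

We call a run *admissible* if $w_0\ne0$ and the stepsizes are positive, bounded and non-summable. The initial point and the stepsizes may depend on $\mathcal G$.

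Put $\Delta(w,x)=\widehat{\mathcal K}(w,x)-\phi(w^\top x)$, and let $\kappa=\sup|\Delta|$ over unit vectors. Then

$$\|\Gamma\|\le 8/\pi,\qquad \|\Gamma-\nabla\mathcal L\|\le4\kappa/\pi,\qquad |\mathcal L_b-\mathcal L|\le4\kappa. \tag{3}$$

For Gaussian $\mathcal G$, the Vapnik–Chervonenkis inequality gives the standard bound [5, 11]

$$\kappa\le C\sqrt{(p+\log(1/\beta))/N}\quad\text{with probability at least }1-\beta. \tag{4}$$

### 2.1 Quality of the Limit Points of GGM

**An Exponential Lower Bound.** Our main result holds for all runs simultaneously.

**Theorem 2.1.** *For every $\beta\in(0,1)$ there is $C_0$ with the following property. If $p\ge C_0$ and $p^{C_0}\le N\le2^p$, there are $n\le C_0p^5$ inputs in $\mathbb S^{p-1}$ and two label vectors $y^+,y^-\in[-\frac12,\frac12]^n$ such that, with probability at least $1-\beta$ over a Gaussian $\mathcal G$, one of the two label vectors makes every admissible run satisfy*

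$$\liminf_{k\to\infty}\mathcal L_b(w_k)\ \ge\ \min\mathcal L_b+p^{-C_0}.$$

*Each label vector alone has this property with probability at least $\frac12-\beta$.*

The rows of an angular layer train independently. Hence a layer with two outputs and targets $(y^+,y^-)$ fails with probability at least $1-\beta$. A zero of $\Gamma$ gives a constant run, so every G-stationary point obeys the same lower bound.

At $N=2^p$, the errors in (3) are $O(\sqrt p\,2^{-p/2})$. Even so, a run started at the best code loses an inverse polynomial amount and never regains it. In particular, no $N$ polynomial in $p$, $n$ and $1/\varepsilon$ guarantees the existence of an $\varepsilon$-optimal limit point.

The range of $N$ cannot be extended much further.

**Proposition 2.1.** *There is a universal $C$ with the following property. Let $p\ge2$, $0<\varepsilon<\frac12$ and $\kappa\le(\varepsilon/np)^{Cp}$. Then every run with sufficiently small stepsizes, started at a unit minimizer of $\mathcal L$, satisfies $\mathcal L_b(w_k)\le\min\mathcal L_b+\varepsilon$ for all $k$.*

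By (4), when $n$ and $1/\varepsilon$ are suitable polynomials in $p$, the worst-case threshold for $N$ lies between $2^p$ and $p^{O(p)}$.

**One Idle Coordinate.** The inputs in Theorem 2.1 span $\mathbb R^p$. If they miss a single direction, GGM converges globally.

**Theorem 2.2.** *Let $\mathcal G$ be any embedding matrix. Assume that $|y_i|\le1-\kappa$ and that a unit vector $e$ is orthogonal to all inputs. Put $\bar{\mathcal L}=(\sqrt{\min\mathcal L_b}+2\kappa)^2$.*

1. *Every admissible run with $e^\top w_0\neq0$ and $\eta_k\le\|w_0\|^2/2$ satisfies $\liminf_k\mathcal L_b(w_k)\le\bar{\mathcal L}$.*
2. *If $w_0=e$, $T\ge4$ and $\eta_k=T^{-1/2}$, then $\min_{k<T}\mathcal L_b(w_k)\le\bar{\mathcal L}+64/\sqrt T$.*

To create $e$, append a zero to each input and a Gaussian column to $\mathcal G$. The input codes and the cost of binary inference do not change, and $\min\mathcal L_b$ cannot increase. For $|y_i|\le1-\varepsilon$, (4) then gives excess loss $\varepsilon$ with $N=O((p+\log(1/\beta))/\varepsilon^2)$ and $T=O(1/\varepsilon^2)$. These are the orders that [1] uses to obtain approximate stationarity. The dependence on $N$ is optimal.

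**Proposition 2.2.** *There are universal $c,C>0$ with the following property. Let $p\ge C$ and $N\ge Cp$. Take three unit inputs that sum to zero, each with label $\frac12$, and fix $w_0\ne0$. With probability at least $0.99$ over a Gaussian $\mathcal G$, every iterate of every run from $w_0$ satisfies $\mathcal L_b(w_k)\ge\min\mathcal L_b+c\sqrt{p/N}$.*

## 3 Anatomy of the Hard Data Set

This section outlines the mechanism. The construction and proofs are in Appendix B.

**A Motor.** Most of the norm of $w$ lies in one plane, at angle $\theta$. Three inputs orthogonal to that plane push a small coordinate $b$ with a random force $Z(\theta)$ of order $N^{-1/2}$. The force is odd under $w\mapsto-w$, so $Z(\theta+\pi)=-Z(\theta)$.

The loss confines $b$ to a track that rises near $\theta=0$ and falls near $\theta=\pi$. If $Z(0)$ has the right sign, both strokes drive $\theta$ forward. A slight periodic tilt carries $\theta$ from one stroke to the next. If $Z(0)$ has the other sign, the mirror-image track works, which explains the two label vectors.

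**A Gear Train.** Further planes hold angles $\theta_1,\dots,\theta_m$, and the loss enforces $\theta_j\approx\theta/2^j$. The last angle carries a load proportional to $1-\cos\theta_m$. The load resists the motor with a force of order only $2^{-m}$. With $2^m$ equal to $\sqrt N$ up to polynomial factors in $p$, the motor lifts it by an inverse polynomial amount.

**Realization by Data.** The loss must be exponentially accurate along this exponentially long valley. Regular polygons of inputs make the unlabelled part of the loss rotation invariant up to exponentially small terms. Interpolation lets the labels add a prescribed odd polynomial. Inputs come in nearly antipodal pairs whose sampling errors nearly cancel, except for the three inputs that drive the motor.

## 4 Discussion

Unbiasedness and uniform accuracy of the G-gradient do not make GGM a descent method at any polynomial width. Padding the inputs gives a global guarantee for one layer without changing the algorithm.

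Theorem 2.1 is a worst-case statement, and its constant $C_0$ is very large. It concerns limit points of the unsmoothed, full-batch method with a fixed embedding and non-planted labels. It does not contradict the stationarity or recovery theorems of [1]. We leave open the gap between $2^p$ and $p^{O(p)}$, and whether a single output can fail for all runs with probability close to one.

# Appendix

## A A Review of Related Literature

For straight-through estimators, Yin et al. [12] showed that a poorly chosen biased surrogate can be unstable near minimizers. Jeong et al. [10] proved finite-sample recovery for planted Gaussian data. Eamaz [8] studied the long-run behavior, including runs in which all weights keep flipping at maximal loss. In Theorem 2.1 the surrogate is unbiased and can be exponentially accurate.

The closest general theory is that of Bolte et al. [4]. For a fixed semialgebraic objective, they show that a subgradient method with error $\epsilon$ ends within $O(\epsilon^\rho)$ of the critical set, with constants that depend on the objective. We show that the errors generated by a Gaussian embedding can force an exponential dependence on the dimension. Proposition 2.1 combines the level-set barrier used in [4] with a quantitative Sard lemma of the kind introduced by Yomdin [13]. The gear train adapts the angle doubling in Nesterov's Chebyshev–Rosenbrock function [9].

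Theorem 2.2 draws on two known ideas. Rank-deficient local minima of factored convex problems are global [6, 7], and reparameterized gradient descent can behave as mirror descent [3]. The proof of Proposition 2.4 in [1] also uses an extra coordinate, but holds it fixed for smoothing. Ours is trained.

## B Proof of Theorem 2.1

In this appendix, $c$, $C$ and implied constants may depend on $\beta$. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in $N$.

### B.1 Auxiliary Lemmas

**Lemma B.1.** *For $|y|\le1$, the function $t\mapsto(\phi(t)-y)^2$ is convex on $[-1,1]$.*

*Proof.* By symmetry, take $t=\cos\vartheta$ with $0<\vartheta\le\pi/2$. Then $\phi''\ge0$ and $\phi-y\ge-2\vartheta/\pi$. Half the second derivative is therefore $\phi'^2+(\phi-y)\phi''\ge\phi'^2(1-\vartheta\cot\vartheta)\ge0$. ∎

**Lemma B.2 (Barrier).** *Every admissible run satisfies $\sum h_k=\infty$ and $h_k\|\Gamma(\hat w_k)\|\to0$. Suppose also that $\hat w_k$ eventually lies in a compact set $\Omega$, that $\Phi$ is $C^1$ near $\Omega$, and that*

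$$\inf\{\nabla\Phi^\top\Gamma:\ w\in\Omega,\ a\le\Phi\le b\}>0$$

*for some $a<b$. If $\liminf\Phi(\hat w_k)<b$, then $\limsup\Phi(\hat w_k)\le a$.*

*Proof.* Since $\Gamma(w)\perp w$, we have $\|w_{k+1}\|^2=\|w_k\|^2(1+h_k^2\|\Gamma(\hat w_k)\|^2)$. If $\sum h_k$ were finite, the norms would be bounded and $\sum\eta_k$ would be finite. If the norms diverge, then $h_k\to0$. Otherwise $\sum h_k^2\|\Gamma(\hat w_k)\|^2<\infty$. This proves the first claim.

The increment of $\Phi$ is $-h_k\nabla\Phi^\top\Gamma$, up to an error whose ratio to $h_k$ tends to zero with $k$. So the increments tend to zero, and late increments from the band $[a,b]$ are at most a fixed negative multiple of $h_k$. After a late visit below $b$, the run never exceeds $b$. It leaves the band downwards each time it enters, and it exceeds $a$ by at most one vanishing increment. ∎

**Lemma B.3 (The embedding).** *There are $\tau,M>0$ and $\omega\in(0,\pi/2)$, depending only on $\beta$, with the following property for large $p$ and $p^4\le N\le2^p$. Let $w_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. Fix unit vectors $x_1,x_2,x_3$ orthogonal to every $w_\theta$, and put $Z(\theta)=\sqrt N\sum_{l=1}^3\Delta(w_\theta,x_l)$. With probability at least $1-\beta$, all unit vectors $w,w',x$ satisfy*

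$$|\Delta(w,x)-\Delta(w',x)|\le C\big(p\sqrt{\|w-w'\|/N}+p^2/N\big), \tag{7}$$

*and for some $\varsigma\in\{\pm1\}$,*

$$\sup|Z|\le M,\qquad \varsigma Z\le-\tau\ \text{ on }[-\omega,\omega],\qquad \varsigma Z\ge\tau\ \text{ on }[\pi-\omega,\pi+\omega]. \tag{8}$$

*For each fixed $\varsigma$, (7) and (8) hold with probability at least $\frac12-\beta$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1]. For a class of sets with growth function $\mathsf S$, with probability $1-\delta$, every set of measure $\mu$ has empirical measure within $C(\sqrt{\mu\epsilon}+\epsilon)$ of $\mu$, where $\epsilon=\log(8\mathsf S(2N)/\delta)/N$.

The contribution of one row to $\widehat{\mathcal K}(w,x)-\widehat{\mathcal K}(w',x)$ is $2(1_E-1_{E'})$. Here $E$ and $E'$ are Boolean combinations of three halfspaces, each with Gaussian measure at most $\|w-w'\|$. For these sets $\log\mathsf S(2N)=O(p\log N)=O(p^2)$. Taking $\delta=e^{-p}$ proves (7).

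Next, $Z(\theta)=N^{-1/2}\sum_jb_j\operatorname{sign}(g_j^\top w_\theta)$, where $g_j$ are the rows and $b_j=\sum_l\operatorname{sign}(g_j^\top x_l)$. The $b_j$ are i.i.d., symmetric, independent of the first two columns, and satisfy $1\le|b_j|\le3$. Berry–Esseen gives $\mathbb P(|Z(0)|\le3\tau)\le3\tau+o(1)$.

As $\theta$ moves from $0$ to $\pm\omega'$ with $\omega'\le\pi$, each sign flips at most once, with probability $\omega'/\pi$. Kolmogorov's maximal inequality, conditional on the first two columns, gives

$$\mathbb P\Big(\sup_{|\theta|\le\omega'}|Z(\theta)-Z(0)|>u\Big)\le24\omega'/u^2.$$

Almost surely, $Z(\pi)=-Z(0)$ and $|Z(\theta+\pi)+Z(\theta)|\le6/\sqrt N$ for all $\theta$.

Take $\tau=\beta/12$ and $\omega=\beta\tau^2/96$. Apply the maximal inequality with $(\omega',u)=(\omega,\tau)$ and with $(\omega',u)=(\pi,2M/3)$, where $M$ is large. This gives (8) with $\varsigma=-\operatorname{sign}Z(0)$. The last claim follows from the symmetry of $Z(0)$. ∎

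Taking $w'=x$ in (7) gives $\kappa\le Cp/\sqrt N$.

**Parameters.** For odd $D$, the mean $c_D$ of $\cos^{D+1}$ is at least $1/(D+2)$. Fix an odd $D$ with

$$(M+\tau)\cos^D\omega\le\tau c_D/2. \tag{9}$$

Put

$$\rho=p^{-3},\qquad\alpha=p^{-20},\qquad\lambda=p^{-A},\qquad J=4p,\qquad\sigma=\frac{4\alpha}{3\pi\lambda\sqrt N}.$$

We choose $A$ large in terms of $D$, and then $C_0$ large in terms of $A$. In particular, $\sigma\le\rho^9$. Exponents hidden in $p^{O(1)}$ never depend on $A$ or $C_0$.

Choose $R=2^m$ with $\rho^2/2<R\sigma\le\rho^2$. Then $R\ge\rho^{-2}$, and $N\le2^p$ gives $2m+6\le p$.

Write $w=(z,q)$ with $z=(z_0,\dots,z_{m+1})\in\mathbb C^{m+2}$ and $q\in\mathbb R^{p-2m-4}$. Let $\Sigma$ be the unit sphere of $\mathbb C^{m+2}$. Set target radii $\varrho_j=\rho^2$ for $1\le j<m$ and $\varrho_m=\varrho_{m+1}=\rho$. Choose $\varrho_0>0$ with $\sum\varrho_j^2=1$, so that $\varrho_0=1-O(\rho^2)$. Put $\zeta_j=z_j/\varrho_j$, $s_j=|z_j|^2$ and $s_j^\star=\varrho_j^2$.

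**The Target Polynomial.** Let $H(\zeta)=\int_0^{\operatorname{Im}\zeta}(1-t^2)^{(D-1)/2}dt$. This odd polynomial satisfies $|H(e^{i\theta})|\le1$ and $\frac d{d\theta}H(e^{i\theta})=\cos^D\theta$. Let $B$ be an even polynomial of degree $D+1$ with $\frac d{d\theta}B(e^{i\theta})=\cos^{D+1}\theta-c_D$. For $\varsigma\in\{\pm1\}$, define

$$r=\tfrac14\big(2\operatorname{Im}\zeta_{m+1}-\varsigma H(\zeta_0)\big),$$

$$P=-\sum_{j=1}^m\operatorname{Re}(\zeta_{j-1}\bar\zeta_j^2)-(1-r^2)\operatorname{Re}\zeta_m,\qquad \tilde P=\tfrac12\tau\sigma\rho\,B(\zeta_0)\operatorname{Re}\zeta_m.$$

The sum $P+\tilde P$ consists of $O(p)$ real monomials of bounded odd degree. Each involves at most three of the planes $z_j$. By polarization,

$$P+\tilde P=\sum_{\mu=1}^{O(p)}c_\mu(u_\mu^\top z)^{k_\mu},$$

where $k_\mu\le2D+1$ is odd, $|c_\mu|\le p^{O(1)}$, and $u_\mu$ is a unit vector supported on at most three planes. We use the same $u_\mu,k_\mu$ for both signs $\varsigma$.

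**The Data.** Let $\nu_1,\dots,\nu_6$ be the vertices, in order, of a regular unit hexagon in the first two coordinates of $q$. A *group at $\xi\in\mathbb C^{m+2}$* consists of the six inputs $(\xi,\sqrt{1-\|\xi\|^2}\,\nu_l)$ with a common label. A *triangular* group instead uses $\nu_2,\nu_4,\nu_6$, twice each.

Let $t_1,\dots,t_J$ be the Chebyshev nodes, and let $d_{lk}$ be the coefficient of $t^k$ in the $l$-th Lagrange polynomial. Then

$$\sum_ld_{lk}t_l^{k'}=1_{\{k'=k\}}\qquad(0\le k'<J). \tag{10}$$

These Lagrange polynomials are bounded by $2$ on $[-1,1]$, so Markov's inequality gives $|d_{lk}|\le2J^{2k}$. Let $\phi_k>0$ be the Taylor coefficient of $\phi$ at an odd degree $k$. The data set has three parts.

1. For each $j$, take groups with label zero at the $J$ points $a_je^{2\pi il/J}$ of plane $j$. The radii $a_j\in[\alpha/2,2\alpha]$ are chosen below. The group at $ia_{m+1}$ in plane $m+1$ is triangular, and it is the only triangular group.
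2. For each $\mu$ and $l$, take a group at $\alpha^2t_lu_\mu$ with label $-\lambda c_\mu d_{lk_\mu}/(2\phi_{k_\mu}\alpha^{2k_\mu})$. Rotate this point by all other combinations of multiples of $2\pi/J$ in its planes, and place a group with label zero at each image.
3. Take six copies of each coordinate vector of the $q$-space, with label zero.

There are $n=O(p^5)$ inputs. For large $A$, all labels lie in $[-\frac12,\frac12]$. Let $F=\frac n6\mathcal L$, extended to the unit ball by the same formula.

**Lemma B.4 (The loss).** *There are radii $a_j=(1+o(1))\alpha$, independent of $\varsigma$, for which $F=F_0(z)+S(z,q)$ with the following properties.*

1. *$S(z,0)=0$ and $S\ge4\|q\|^2/\pi^2$. For $\|q\|\le\frac12$, we have $q^\top\partial_qS\ge S$ and $\|\partial_zS\|=o(1)\|q\|^2$. The first and second derivatives of $F_0$ are $o(1)$.*
2. *On $\Sigma$, $F_0=\mathrm{const}+\lambda(U+\tilde P)+O(1/N)$ in the $C^1$ norm, for a smooth function $U=\mathcal R(s)+P_1$, where*

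$$P_1=\sum_{j=1}^m|\zeta_{j-1}||\zeta_j|^2(1-\cos\psi_j)+|\zeta_m|\big(1-(1-r^2)\cos\theta_m\big),$$

*with $\psi_j=\operatorname{Arg}(\zeta_{j-1}\bar\zeta_j^2)$ and $\theta_m=\operatorname{Arg}\zeta_m$. Moreover, $\mathcal R(s^\star)=0$, $\mathcal R(s)\ge\lambda^{-1/2}\|s-s^\star\|^2$, and $\mathcal R$ is convex where $\|s-s^\star\|\le\rho^8$.*

*Proof.* Let $F_0(z)=F(z,0)$, which is the sum of $(\phi(\xi^\top z)-y)^2$ over groups. By Lemma B.1, each group's contribution to $S$ is convex in $q$. It is stationary at $q=0$, because the group's vectors $\nu_l$ sum to zero. Part 3 of the data contributes $\sum_l\phi(q_l)^2\ge4\|q\|^2/\pi^2$. Each derivative in $z$ brings a factor $\|\xi\|\le2\alpha$, and $n\alpha=o(1)$. This proves the first claim.

Now expand $F_0$ in its Taylor series. Terms of degree at least $J$ contribute $O(nJ(2\alpha)^J)\le1/N$ in $C^1$. In lower degrees, (10) shows that the terms $-2y\phi(\xi^\top z)$ sum to $\lambda(P+\tilde P)$. Also in lower degrees, averaging over rotations by multiples of $2\pi/J$ equals averaging over all rotations. Thus the terms $\phi(\xi^\top z)^2$ sum, up to $O(1/N)$ in $C^1$, to

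$$W(s)=\sum_j\Psi(a_j^2s_j)+W_1(s),\qquad\Psi(u)=\frac J{2\pi}\int_0^{2\pi}\phi(\sqrt u\cos t)^2\,dt.$$

The function $W_1$ comes from part 2 of the data. It is a sum of $O(p^5)$ power series in the variables $\alpha^4s_j$, so its gradient is $O(p^5\alpha^4)$ and its Hessian is $O(p^5\alpha^8)$. The series $\Psi$ has positive coefficients, with $\Psi'(0)$ and $\Psi''(0)$ of order $J$. Hence $\partial^2W\succeq\alpha^4I$.

Put $P_0=P-P_1=-\sum_{j=1}^m|\zeta_{j-1}||\zeta_j|^2-|\zeta_m|$. This is a function of $s$ alone. Define $\mathcal R=W/\lambda+P_0$, shifted so that $\mathcal R(s^\star)=0$. By the intermediate value theorem, we can solve

$$a_j^2\Psi'(a_j^2s_j^\star)=\alpha^2\Psi'(0)-\partial_jW_1(s^\star)-\lambda\,\partial_jP_0(s^\star)$$

with $a_j=(1+o(1))\alpha$. All partial derivatives of $\mathcal R$ then agree at $s^\star$. So $s^\star$ is a critical point on the simplex $\sum s_j=1$.

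The function $P_0$ is bounded by $p^{O(1)}$ on the simplex, and its first two derivatives are $p^{O(1)}$ within distance $\rho^8$ of $s^\star$. It therefore differs from its linearization at $s^\star$ by at most $p^{O(1)}\|s-s^\star\|^2$ on the whole simplex. For large $A$, the curvature $\alpha^4/\lambda$ dominates and gives both claims about $\mathcal R$. Finally, $U=W/\lambda+P+\mathrm{const}$ is smooth. ∎

**Lemma B.5 (The valley).** *We have $\min_\Sigma U=0$. On $\mathcal T=\{z\in\Sigma:U\le\rho^2\}$ there are a smooth real-valued argument $\theta$ of $z_0$, a tangent field $Y$ and a smooth function $\Theta=\theta+O(\rho^2)$ such that:*

1. *$|\theta|\le CR\sqrt U$ and $\sqrt U\le CR\|\nabla U\|$.*
2. *$|Y^\top\nabla U|\le C\|\nabla U\|/R+C|\theta|/R^2$.*
3. *$\|Y\|\le C$, $\|\nabla\Theta-Y\|\le C\rho^2$, and $\|z-w_\theta\|\le C\rho$.*
4. *$\operatorname{Im}Y_{m+1}=\frac\rho2(\varsigma\cos^D\theta+o(1))$, $\ Y^\top\nabla\tilde P=\frac{\tau\sigma\rho}2(\cos^{D+1}\theta-c_D+o(1))$, and $\|\nabla\tilde P\|\le C\sigma$.*

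*Proof.* Since $|P_1|\le p^{O(1)}$, we have $U\ge1$ whenever $\|s-s^\star\|\ge\rho^8$. Otherwise $|\zeta_j|=1+O(\rho^4)$ and $|r|<\frac45$. Then $P_1$ is comparable to $\|\psi\|^2+\theta_m^2+r^2$. So $U\ge0$, with equality when all $\zeta_j=1$. On $\mathcal T$,

$$\|\psi\|+|\theta_m|+|r|\le C\sqrt U,\qquad\|s-s^\star\|\le\rho^8\sqrt U.$$

Define arguments of the $z_j$ recursively by $\theta_{j-1}=2\theta_j+\psi_j$, and put

$$\theta=\theta_0=R\theta_m+\sum_{j=1}^m2^{j-1}\psi_j.$$

This gives $|\theta|\le CR\sqrt U$. The target radii give $\|z-w_\theta\|\le C\rho$.

On $\mathcal T$ we have $|\operatorname{Im}\zeta_{m+1}|\le\frac12+O(\rho)$, so $|\operatorname{Re}\zeta_{m+1}|\ge\frac12$. Hence $(s,\psi,r,\theta)$ are local coordinates on $\Sigma$, with $s$ restricted to the simplex.

Let $Y=\partial/\partial\theta$ in these coordinates. Then $Y_j=2^{-j}iz_j$ for $j\le m$. Holding $r$ fixed determines $Y_{m+1}$:

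$$Y_{m+1}=\big(\chi(\theta)+O(\rho)\big)iz_{m+1},\qquad\chi(\theta)=\frac{\varsigma\operatorname{sign}(\operatorname{Re}z_{m+1})\cos^D\theta}{\sqrt{4-H(e^{i\theta})^2}}.$$

The sign in $\chi$ is locally constant. Differentiating $r$ and $\tilde P$ gives claim 4. For its last bound, note that $\|\nabla\operatorname{Re}\zeta_m\|\le1/\rho$.

Put

$$\Theta=\theta+\rho^2\chi(\theta)\arctan\frac{\operatorname{Im}z_{m+1}}{\operatorname{Re}z_{m+1}}.$$

The gradient of an argument of $z_j$ is $iz_j/|z_j|^2$ in plane $j$. Up to $O(\rho^2)$, both $\nabla\Theta$ and $Y$ therefore have component $iz_0$ in plane $0$, component $\chi(\theta)iz_{m+1}$ in plane $m+1$, and no others. This proves claim 3.

Only $\theta_m$ in the formula for $U$ changes along $Y$, so

$$Y^\top\nabla U=|\zeta_m|(1-r^2)\sin\theta_m/R. \tag{11}$$

Next, let $\Xi$ be the tangent vector with $\dot s=s-s^\star$, $\dot\psi=\psi$, $\dot r=r$ and $\dot\theta=0$. Along it, $\dot\theta_m=\theta_m-\theta/R$ and $\dot\theta_j=(\dot\theta_{j-1}-\psi_j)/2$. These formulas give $\|\Xi\|\le C\sqrt U$.

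Convexity gives $\Xi^\top\nabla\mathcal R\ge\mathcal R$. The factors $|\zeta_j|$ change at relative rate $O(\rho^4)$, and $u\sin u=(2+o(1))(1-\cos u)$ for $u=O(\rho)$. Differentiating $P_1$ therefore gives $\Xi^\top\nabla P_1\ge P_1-2|\theta_m||\theta|/R$. Hence

$$U\le C\sqrt U\,\|\nabla U\|+2|\theta_m||\theta|/R. \tag{12}$$

Substituting $|\theta|\le CR\sqrt U$ in (12) gives $\sqrt U\le C\|\nabla U\|+C|\theta_m|$. By (11), $|\theta_m|\le CR\|\nabla U\|$, which completes claim 1. Substituting $|\theta_m|\le C\sqrt U$ instead gives $\sqrt U\le C\|\nabla U\|+C|\theta|/R$. Together with (11), this proves claim 2. ∎

From now on, apply Lemma B.3 to the three distinct inputs of the triangular group. Assume (7) and (8), and use the labels for that $\varsigma$. Assume also that no row of $\mathcal G$ is orthogonal to an input, which holds almost surely.

**Lemma B.6 (The force).** *Let $w=(z,q)$ be a unit vector with $\|q\|\le p^7/\sqrt N$ and $\hat z\in\mathcal T$. Let $X$ be the orthogonal projection of $\frac n{6\lambda}\Gamma(w)$ onto the tangent space of $\Sigma$ at $\hat z$. Then*

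$$X=\nabla U(\hat z)+f,\qquad\|f\|\le C\sigma,\qquad Y^\top f\le-c\rho\sigma.$$

*Proof.* A unit tangent vector $v$ is orthogonal to $w$ and has no $q$-component. So

$$\lambda\,v^\top X=v^\top\partial_zF(w)+\frac13\sum_{i=1}^n\Delta(w,x_i)\,\phi'(w^\top x_i)\,v^\top x_i.$$

By Lemma B.4, the first term is $\lambda v^\top\nabla(U+\tilde P)(\hat z)+O(p^{14}/N)$.

In the sum, inputs from part 3 contribute nothing. Within a group at $\xi$, we have $v^\top x_i=v^\top\xi$. We may also replace $\phi'(w^\top x_i)$ by $\phi'(\xi^\top z)$, at a total cost of $p^{O(1)}/N$. All these errors are $o(\rho\lambda\sigma)$.

A hexagonal group consists of three pairs $x,x'$ with $\|x+x'\|\le4\alpha$. Since $\Delta(w,x')=-\Delta(w,-x')$ and $\Delta$ is symmetric, (7) gives

$$|\Delta(w,x)+\Delta(w,x')|\le Cp\sqrt{\alpha/N}.$$

All hexagonal groups together thus contribute $O(p^6\alpha^{3/2}/\sqrt N)=o(\rho\lambda\sigma)$.

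For the triangular group, $v^\top\xi=a_{m+1}\operatorname{Im}v_{m+1}$. By (7) and $\|w-w_\theta\|\le C\rho$, replacing $w$ by $w_\theta$ changes each $\Delta(w,x_l)$ by $o(N^{-1/2})$. The group therefore contributes $\lambda\sigma(Z(\theta)+o(1))\operatorname{Im}v_{m+1}$. We obtain

$$v^\top f=v^\top\nabla\tilde P+\sigma\big(Z(\theta)+o(1)\big)\operatorname{Im}v_{m+1}+o(\rho\sigma).$$

This gives $\|f\|\le C\sigma$. By claim 4 of Lemma B.5,

$$Y^\top f=\tfrac12\rho\sigma\Big[\big(\varsigma Z(\theta)+\tau\cos\theta\big)\cos^D\theta-\tau c_D+o(1)\Big].$$

On the two arcs in (8), the product inside the brackets is nonpositive. Elsewhere it is at most $\tau c_D/2$, by (9). ∎

### B.2 Main Proof of Theorem 2.1

Suppose that the directions of an admissible run have a limit point $w_\infty$ with

$$F(w_\infty)\le\min_{\mathbb S^{p-1}}F+\lambda\rho^8. \tag{13}$$

We derive a contradiction by applying Lemma B.2 three times.

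**Confining $q$.** The function $F_0$ varies by $o(1)$ on the ball. So (13) and Lemma B.4 give $\|q_\infty\|=o(1)$. Let $\Phi=\|q\|^2/2$. For $\|q\|\le\frac12$,

$$\nabla\Phi^\top\nabla F=(1-\|q\|^2)\,q^\top\partial_qS-\|q\|^2z^\top\partial_zF\ge\|q\|^2/4.$$

By (3), $\frac n6\nabla\Phi^\top\Gamma\ge\|q\|^2/4-n\kappa\|q\|$, and $n\kappa=O(p^6/\sqrt N)$. This is uniformly positive for $p^7/(2\sqrt N)\le\|q\|\le\frac12$. Hence all late directions satisfy $\|q\|\le p^7/\sqrt N$.

Since $|\tilde P|\le C\sigma$ on $\Sigma$ and $\min U=0$, Lemma B.4 and (13) now give $U(\hat z_\infty)\le2\rho^8$.

In the remaining steps, we extend a function $\Phi$ on $\Sigma$ by $w\mapsto\Phi(\hat z)$. The derivative of this extension along $\Gamma$ is $\frac{6\lambda}{n\|z\|}\nabla\Phi^\top X$. It is therefore enough to bound $\nabla\Phi^\top X$ from below.

**Confining the Run to the Valley.** Take $C_1$ large, and consider the band $C_1R^2\sigma^2\le U\le\rho^2$. Its lower end is at most $C_1\rho^4<\rho^2$. On this band, claim 1 of Lemma B.5 gives $\|\nabla U\|\ge\|f\|+\sigma$, so $\nabla U^\top X\ge\sigma^2$. Hence all late directions satisfy

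$$U\le2C_1R^2\sigma^2. \tag{14}$$

**Climbing the Valley.** Put

$$\Phi=\rho^2U/\sigma-\Theta,\qquad\Lambda=\rho^{3/2}R^2\sigma.$$

Note that $\Lambda\ge\rho^{7/2}R/2\ge\rho^{3/2}/2$. On the set (14), we therefore have $\Phi=-\theta+o(\Lambda)$.

Consider the band $|\Phi|\le\Lambda$ within that set. There $|\theta|\le2\Lambda$. Claim 2 of Lemma B.5, together with $\|\nabla U\|\le\|X\|+C\sigma$ and $R\ge\rho^{-2}$, gives

$$|Y^\top\nabla U|\le C\rho^2\|X\|+C\rho^{3/2}\sigma.$$

Claim 3 and Lemma B.6 then give

$$\nabla\Theta^\top X\le Y^\top\nabla U+Y^\top f+C\rho^2\|X\|\le-c\rho\sigma+C\rho^2\|X\|.$$

Also, $\nabla U^\top X\ge\|X\|^2-C\sigma\|X\|$. Combining these bounds and minimizing over $\|X\|$,

$$\nabla\Phi^\top X\ge c\rho\sigma+\rho^2\big(\|X\|^2/\sigma-C\|X\|\big)\ge c\rho\sigma-C\rho^2\sigma>0.$$

At $w_\infty$ we have $|\theta|\le CR\rho^4=o(\Lambda)$, so $|\Phi(w_\infty)|<\Lambda/2$. Lemma B.2 gives $\limsup\Phi\le-\Lambda$. This contradicts the fact that $w_\infty$ is a limit point.

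Thus no limit point satisfies (13). By continuity of $\mathcal L$ and (3),

$$\liminf_k\mathcal L_b(w_k)\ge\min\mathcal L_b+6\lambda\rho^8/n-8\kappa\ge\min\mathcal L_b+p^{-C_0}$$

when $C_0$ is large. The inputs do not depend on $\varsigma$, and the probability bounds are those of Lemma B.3. ∎

## C Proof of Proposition 2.1

### C.1 Auxiliary Lemma

**Lemma C.1.** *Let $Q$ be a real polynomial in $l$ variables of degree at most $d$, whose coefficients have absolute sum at most $\mathcal M$. For $0<\delta\le1$, put $d'=d+1+\lceil\log_2((d\mathcal M+4)/\delta)\rceil$. The values of $Q$ on $\{u\in[-1,1]^l:\|\partial Q(u)\|_\infty\le\delta\}$ are covered by $(d')^l$ intervals of length $14l\delta$.*

*Proof.* Let $\tilde Q=Q+\frac\delta{d'+1}\sum_iu_i^{d'+1}$. Every complex $u$ with $\|\partial\tilde Q(u)\|_\infty\le4\delta$ has $\|u\|_\infty\le2$. Otherwise its largest coordinate would give $\delta2^{d'-d}\le d\mathcal M+4$.

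Hence, for $\|v\|_\infty\le4\delta$, the solution set of $\partial\tilde Q=v$ is compact and algebraic, and so is finite. By Bézout's theorem, $\tilde Q$ has at most $(d')^l$ critical points.

Take $u$ in the stated set and put $v=\partial\tilde Q(u)$, so that $\|v\|_\infty\le2\delta$. The set $\{(u',t):\partial\tilde Q(u')=tv,\ |t|<2\}$ is defined by $l$ equations in $l+1$ complex variables. It projects properly, with finite fibers, to the disc. Each component is therefore a branched cover of the disc. So $[0,1]$ lifts to a continuous path $u(t)$ with $u(1)=u$, smooth except at finitely many points. Along this path,

$$\frac d{dt}\big[\tilde Q(u(t))-t\,v^\top u(t)\big]=-v^\top u(t),$$

which has modulus at most $4l\delta$. Thus $Q(u)$ is within $7l\delta$ of the critical value $\tilde Q(u(0))$. ∎

### C.2 Main Proof of Proposition 2.1

Put $\kappa_0=(\varepsilon/np)^{Cp}$ and $r=\varepsilon/(400n)$. The loss $\mathcal L$ is $4$-Lipschitz on the sphere. Its values on the $2n$ caps $\|w\pm x_i\|\le r$ therefore have total measure at most $\varepsilon/25$.

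Outside these caps, $|w^\top x_i|\le1-r^2/2$. The Taylor coefficients of $(\phi(t)-y_i)^2$ have absolute sum at most $4$. Truncation at a degree $d=O(r^{-2}\log(1/r\kappa_0))$ gives a polynomial $P$ that is $\kappa_0$-close to $\mathcal L$ in $C^1$ outside the caps. It satisfies $|w^\top\partial P|\le4d$ on the sphere.

Let $Q(w,\mu)=P(w)-2d\mu(\|w\|^2-1)$. Its coefficients have absolute sum $p^{O(d)}$. Suppose $w$ lies outside the caps and $\|\nabla\mathcal L(w)\|\le2\kappa_0$. Taking $\mu=w^\top\partial P/(4d)$ gives $\|\partial Q(w,\mu)\|\le3\kappa_0$ and $Q(w,\mu)=P(w)$.

By Lemma C.1, the values of $\mathcal L$ at such points have measure at most

$$O(p\kappa_0)\cdot\big(O(d\log p+\log(1/\kappa_0))\big)^{p+1}.$$

This is at most $\varepsilon/25$ when $C$ is a large universal constant.

Hence some level in $(\min\mathcal L,\min\mathcal L+\varepsilon/2)$ avoids the caps and has $\|\nabla\mathcal L\|>2\kappa_0$ throughout. By compactness, the same holds on a closed band just below that level. On this band, (3) gives $\nabla\mathcal L^\top\Gamma\ge\kappa_0^2$.

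Since $h_k\le\eta_k$, sufficiently small steps decrease $\mathcal L$ in the band and cannot jump across it. The run never exceeds the chosen level, so (3) gives $\mathcal L_b(w_k)\le\min\mathcal L_b+\varepsilon/2+8\kappa\le\min\mathcal L_b+\varepsilon$. ∎

## D Proof of Theorem 2.2

Replacing $e$ by $-e$ if necessary, assume $e^\top w_0>0$. Let $w^\star$ be a unit minimizer of $\mathcal L_b$. On the half-space $e^\top w>0$, define the scale-invariant potential

$$V(w)=\frac{\|w\|-w^\top w^\star}{e^\top w}\ge0.$$

Fix a unit vector $w$ in this half-space. We absorb the sampling error into the labels. Put $y_i'=y_i-\Delta(w,x_i)\in[-1,1]$ and

$$F(u)=\frac1n\sum_i\big(\phi(u^\top x_i)-y_i'\big)^2.$$

By Lemma B.1, $F$ is convex on the unit ball. It is differentiable at $w$, because $|w^\top x_i|<1$. Moreover, $F(w)=\mathcal L_b(w)$ and $F(0)\le1$. The triangle inequality gives $F(w^\star)\le\bar{\mathcal L}$.

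Let $v=\partial F(w)$, $\mu=v^\top w$ and $d=\mathcal L_b(w)-\bar{\mathcal L}$. Then $v\perp e$ and $\Gamma(w)=v-\mu w$. Convexity gives

$$\mu\ge-1,\qquad v^\top(w-w^\star)\ge d.$$

For $h\le\frac12$, let $w^+=w-h\Gamma(w)=(1+h\mu)w-hv$. Then $e^\top w^+=(1+h\mu)e^\top w>0$, so the run stays in the half-space. Direct substitution gives

$$V(w^+)-V(w)=\frac{\|w^+\|-1-h\,v^\top(w-w^\star)}{e^\top w^+}.$$

We have $\|w^+\|-1\le h^2\|\Gamma\|^2/2$ and $e^\top w^+\le\|w^+\|\le2$. Therefore

$$V(w^+)\le V(w)-hd/4\qquad\text{whenever }d\ge h\|\Gamma(w)\|^2. \tag{17}$$

For claim 1, the norms $\|w_k\|$ are nondecreasing, so $h_k\le\frac12$. Suppose that $\mathcal L_b(w_k)-\bar{\mathcal L}$ eventually exceeds a positive constant. By Lemma B.2, (17) applies at all late steps and $\sum h_k=\infty$. Then $V$ becomes negative, which is impossible.

For claim 2, put $\eta=T^{-1/2}$. Since $\|\Gamma\|^2<7$, we have $\|w_k\|^2\le1+7k\eta^2\le8$ for $k\le T$. So $\eta/8\le h_k\le\eta$. If $\mathcal L_b(w_k)-\bar{\mathcal L}>64\eta$ for all $k<T$, then (17) lowers $V$ by more than $T\cdot(\eta/8)\cdot16\eta=2$. This is impossible because $V(e)\le2$. ∎

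## E Proof of Proposition 2.2

Each probability estimate below can be made to fail with probability at most $0.001$ by adjusting universal constants.

The iterates stay in the span of $w_0$ and the inputs, which has dimension at most three. Applying (4) in that span gives $|\Delta|=O(N^{-1/2})$ there. Since $\sum_lx_l=0$, Lemma B.1 and Jensen's inequality give $\mathcal L\ge\frac14$. Every iterate therefore has

$$\mathcal L_b\ge\tfrac14-O(N^{-1/2}).$$

It remains to find a better code. Almost surely $b_j=\sum_l\operatorname{sign}(g_j^\top x_l)\in\{\pm1\}$. Let $g_j'$ be $b_j$ times the projection of $g_j$ onto the orthogonal complement of the inputs. These are i.i.d. standard Gaussian vectors in dimension $p-2$. For a unit vector $u$ in that complement with all $g_j^\top u\ne0$,

$$\mathcal L_b(u)\le\frac14-\frac1{3N}\sum_j\operatorname{sign}(u^\top g_j')+\kappa^2.$$

Take $u=\bar g/\|\bar g\|$, where $\bar g$ is the mean of the $g_j'$. The residuals $g_j'-\bar g$ are independent of $\bar g$. So $(u^\top g_j')_j$ has the law of $(\xi_j-\bar\xi+\|\bar g\|)_j$, where the $\xi_j$ are i.i.d. standard normal variables independent of $\bar g$, with mean $\bar\xi$.

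For large $p$, we have $\|\bar g\|-\bar\xi\ge\frac12\sqrt{p/N}$. Chebyshev's inequality gives

$$\frac1N\sum_j\operatorname{sign}\big(\xi_j+\tfrac12\sqrt{p/N}\big)\ge c'\sqrt{p/N}-O(N^{-1/2})$$

for a universal $c'>0$. By (4), $\kappa^2=O(p/N)$. Thus

$$\min\mathcal L_b\le\tfrac14-\tfrac{c'}3\sqrt{p/N}+O(N^{-1/2}+p/N).$$

For $p\ge C$ and $N\ge Cp$, the two bounds differ by at least $c\sqrt{p/N}$. ∎
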